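# Small teachers and divergence of Gradient Flow in the training of Deep Residual Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For infinitely deep Residual Networks with residual terms in a Reproducing Kernel Hilbert Space (RKHS), gradient flow is known to converge from identity initialization when the initial loss lies below a threshold that depends on the sample. We ask whether it is enough, as in kernel regression, that the labels be generated by a parameter of small norm, called a *teacher*.

For Matérn kernels of order $2<\nu<3$ and in every dimension $d\ge2$, the answer is negative. We construct finite samples with arbitrarily small teachers on which the loss stays bounded away from zero and the parameter tends to infinity. On other samples, with repeated inputs, the flow converges to an interpolant of arbitrarily large norm. For the population risk on $\mathbb R^d$, the flow is unbounded for a Baire-generic smooth input density and teacher. The mechanism is a drift along the set of minimizers, driven by the area that successive interpolants sweep in function space.

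**Keywords:** Residual Networks, Neural ODE, Local convergence, Implicit bias, Flow of diffeomorphisms

## 1 Introduction

A Residual Network (ResNet) composes many small perturbations of the identity. At infinite depth it becomes the flow of an ODE,
$$\dot x_t=v_t(x_t),\qquad x_0=x,\qquad t\in[0,1].$$
We consider the model of Barboni [1], where each $v_t$ belongs to an RKHS of vector fields and $v$ is trained by gradient flow on the unregularized square loss, starting from $v=0$.

**Local convergence.** Theorem 5.2 of [1] shows that this flow stays bounded and reaches zero loss if the initial loss is small enough. The threshold involves the least eigenvalue of the kernel matrix, so it degenerates as the number $N$ of samples grows. Later guarantees for kernel residuals [2], perceptron residuals [9] and mean-field residuals [3] also depend on the sample. For linear residuals and well-conditioned inputs the threshold is independent of $N$ [1, Remark 3.6], and Section 6 of [1] asks how the non-linear model behaves as $N\to\infty$.

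**Small teachers.** There is a natural candidate for a condition free of $N$: some parameter $v^*$ of small norm fits the data. For a model that is linear in $v$, the distance to $v^*$ is non-increasing along the flow, and the flow converges for every input distribution. For non-linear least squares, this remains true near $v^*$ under the tangential cone condition and its variants [7, 8]. The known examples of non-convergence from the identity in [4], [1, Section 8.1] and [13] leave this candidate open, since their targets are far from the identity. Growth of norms under gradient flow is also known in matrix factorization [10], by a different mechanism.

### 1.1 Contributions

We show that a small teacher does not suffice, for Matérn kernels of order $2<\nu<3$ in dimension $d\ge2$. The kernel and the dimension stay fixed while the teacher tends to zero.

◇ The flow can fail to reach zero loss on a finite sample (Theorem 2.1).

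◇ When it does converge, the norm of its limit cannot be bounded in terms of the norm of the teacher (Theorem 2.2).

◇ For the population risk on $\mathbb R^d$, unbounded dynamics are generic in the sense of Baire (Theorem 2.3).

The finite samples we construct are strongly clustered, and we do not estimate their size.

The proof uses several classical ideas. Widely separated weights make the flow fit one point at a time, as in orthogonal gradient descent [6] (Section 3). At small scales a Matérn kernel becomes polyharmonic [5, 12] (Section 4). Small cycles then add up to a large displacement, as for geometric phases [11] (Section 6). The main step is the construction, in Section 5, of cycles that push hard in one direction and afterwards offer almost no resistance in that direction.

## 2 Deep ResNet with Sobolev parametrization

Fix $d\ge2$ and $2<\nu<3$. Let $s=\nu+d/2$ and $V=H^s(\mathbb R^d,\mathbb R^d)$, with
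$$\|v\|_V^2=\int(1+|\xi|^2)^s|\hat v(\xi)|^2d\xi .$$
This is the RKHS of the Matérn kernel $K$ of order $\nu$. It embeds in $C_b^2$, and we fix $\kappa$ with $\|Dv\|_\infty\le\kappa\|v\|_V$. The parameter space is $X=L^2([0,1],V)$, and $\Phi^v_t$ is the flow of $v\in X$.

**Definition 2.1 (Risk).** For a finite measure $\mu$ on $\mathbb R^d$ and a teacher $v^*\in X$, set
$$L(v)=\frac12\int|\Phi_1^v(x)-\Phi_1^{v^*}(x)|^2d\mu(x).$$
The gradient flow is the solution of $\frac{d}{d\tau}v^\tau=-\nabla L(v^\tau)$ with $v^0=0$. A *sample* is a measure $\mu=\sum_{i=1}^N\delta_{x^i}$, for which $L$ is the empirical risk of [1].

For $v$ in a bounded set, Grönwall's lemma shows that $\Phi_1^v(x)-x$ and its differential in $v$ are bounded and Lipschitz in $(x,v)$, uniformly over $x\in\mathbb R^d$. Moreover $\|v^\tau\|^2\le\tau L(0)$. The flow is therefore global. On bounded time intervals it depends continuously on $v^*$ and on $\mu$, for the weak topology.

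We also use the local Polyak-Lojasiewicz inequality [1, Property 5.2], [2, Property 2]: for a sample of distinct points and every $R$, there is $c>0$ such that
$$\|\nabla L(v)\|^2\ge cL(v)\quad\text{whenever }\|v\|\le R.\tag{1}$$

### 2.1 Non-convergence results

**Theorem 2.1 (Failure with a small teacher).** *Let $d\ge2$, $2<\nu<3$ and $\varepsilon>0$. There are a sample of distinct points in the unit ball and a teacher with $\|v^*\|\le\varepsilon$ such that*
$$L(v^\tau)\ge\frac1{200}\quad\text{for all }\tau\ge0,\qquad\text{and}\qquad\|v^\tau\|\to\infty .$$

**Theorem 2.2 (Large interpolants).** *Let $d\ge2$, $2<\nu<3$, $\varepsilon>0$ and $q\ge1$ be an integer. There are a sample in the unit ball, with repetitions allowed, and a teacher with $\|v^*\|\le\varepsilon$ such that the flow converges to some $v^\infty$ with $L(v^\infty)=0$. Two of the inputs move in a plane and make exactly $q$ more turns around each other under $v^\infty$ than under $v^*$. In particular $\|v^\infty\|\ge2\pi q/\kappa-\varepsilon$.*

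Let $\mathcal P$ be the set of probability densities on $\mathbb R^d$ whose derivatives of all orders are in $L^1$. With the corresponding seminorms it is a Polish space.

**Theorem 2.3 (Generic divergence for the population risk).** *Let $d\ge2$ and $2<\nu<3$. The pairs $(\rho,v^*)$ for which $\sup_\tau\|v^\tau\|=\infty$ form a dense $G_\delta$ subset of $\mathcal P\times X$. In particular, there is a single smooth density for which the flow is unbounded for a dense $G_\delta$ set of teachers.*

**Remark 2.1.** The bound $1/200$ concerns the unnormalized risk. Theorem 2.1 comes from a connectedness argument, so its example need not be stable under perturbation. It does not address the generic convergence conjectured in [1] for fixed $N$.

### 2.2 Reduction to the plane

It suffices to prove Theorems 2.1 and 2.2 for $d=2$. Indeed, the restriction of $K$ to $\mathbb R^2\times\{0\}$ is a multiple of the planar Matérn kernel of the same order. The closed span of the fields $K(\cdot-x)p$, with $x$ and $p$ in this plane, is thus a rescaled copy of the planar space $V$. These fields have no normal component and are even in the normal variables. For planar data the gradient flow stays in this subspace and coincides with the planar flow, up to a constant change of speed.

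Until Section 7.3 we take $d=2$, so $s=\nu+1$, and we identify $\mathbb R^2$ with $\mathbb C$. A field is *equivariant* if $v(ix)=iv(x)$, and the *orbit* of $x$ is $\{\pm x,\pm ix\}$. An equivariant field is odd, and $Dv(0)$ is a complex number. We write $V_\sharp$ and $X_\sharp$ for the equivariant subspaces. Brackets $\langle\cdot,\cdot\rangle$ denote real inner products.

## 3 Hierarchical weights and sequential training

Let $\mathcal X$ be a Hilbert space. A map $G=(G_1,\dots,G_m):\mathcal X\to\mathbb C^m$ is *regular* if, on each bounded set, $DG$ is Lipschitz and $DG\,DG^*\ge c>0$.

**Definition 3.1 (Sequential training).** Let $\Pi_k(u)$ be the orthogonal projection onto $\ker D(G_1,\dots,G_{k-1})(u)$. Set $u_0=0$. Step $k$ solves
$$\dot u=-\Pi_k(u)\nabla\tfrac12|G_k|^2(u)$$
from $u_{k-1}$, and $u_k$ is its limit.

If $G$ is regular and a step stays bounded, then $G_k$ decays exponentially. The limit $u_k$ then exists and is a zero of $G_1,\dots,G_k$.

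**Lemma 3.1.** *Let $G$ be regular, with all $m$ steps contained in a ball of radius $R-1$ about $0$. For every $\eta>0$ there is $\alpha>0$ with the following property. Suppose that $\tilde G$ has a locally Lipschitz differential and is $\alpha$-close to $G$ in $C^1$ on the ball of radius $R$, and that $0<w_{k+1}\le\alpha w_k$. Then the gradient flow of $\tilde L=\frac12\sum w_k|\tilde G_k|^2$ from $0$ converges to a zero of $\tilde G$ within distance $\eta$ of $u_m$.*

*Proof.* Consider a sequence of such problems with $\alpha\to0$. On the ball,
$$\|\nabla\tilde L\|^2\ge c\sum_i w_i^2|\tilde G_i|^2.\tag{2}$$
Assume inductively that at some time $u=u_{k-1}+o(1)$ and $\tilde L=O(w_k)$. This holds at time $0$ for $k=1$. Restart the clock there and multiply time by $w_k$. Since $\tilde L$ decreases, $\int\|\dot u\|^2=O(1)$, and $g=(\tilde G_i(u))_{i<k}$ tends to $0$ uniformly.

Let $\tilde S$ and $S$ be the minimal-norm right inverses of $D(\tilde G_i)_{i<k}$ and $D(G_i)_{i<k}$. Splitting $\dot u$ into tangential and normal parts gives, while $u$ is in the ball,
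$$\dot u=-\Pi_k(u)\nabla\tfrac12|G_k|^2(u)+o(1)+\tilde S(u)\dot g .$$
On bounded intervals, $\int\tilde S(u)\dot g=\int S(u)\dot g+o(1)=o(1)$, by integration by parts. By Grönwall's lemma, $u$ converges to the trajectory of step $k$ on bounded intervals.

Each unit interval contains a time at which $\|\nabla\tilde L\|=O(w_k)$. At such a time, (2) gives $w_i|\tilde G_i|^2=o(w_k)$ for $i<k$. A diagonal choice therefore gives a time at which $u=u_k+o(1)$ and $\tilde L=o(w_k)$.

From then on, (2) gives $\|\nabla\tilde L\|^2\ge cw_k(\tilde L-Cw_{k+1})$, with $w_{m+1}=0$. The length travelled before $\tilde L\le2Cw_{k+1}$ is thus $O\big((\tilde L/w_k)^{1/2}\big)=o(1)$. For $k<m$ this level is reached in finite time, which continues the induction. For $k=m$ we obtain convergence to a zero at distance $o(1)$ from $u_m$. □

## 4 The model at small scales

### 4.1 A homogeneous space of vector fields

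Let $H$ be the complex Hilbert space of equivariant fields
$$z(x)=\frac i{2\pi}\int\big(\sin(x\cdot\xi)-x\cdot\xi\big)\hat z(\xi)\,d\xi,\qquad\|z\|^2=\int|\xi|^{2s}|\hat z|^2d\xi.\tag{3}$$
Since $2<\nu<3$, the integral converges and $H$ embeds in $C^{2,\nu-2}_{\rm loc}$. The space $H$ contains all smooth equivariant fields compactly supported in $\mathbb C\setminus\{0\}$. For $v\in V_\sharp$, the field $v(x)-Dv(0)x$ belongs to $H$, with norm at most $\|v\|_V$.

Set $\gamma=\nu-1$. For $\theta\in\mathbb C$ define
$$(U_\theta z)(x)=e^{-\theta}z(e^\theta x),\qquad W_\theta=e^{-\gamma\operatorname{Re}\theta}U_\theta .$$
The $W_\theta$ form a commutative unitary group. Its generators are the dilation $A=x\cdot\nabla-\nu$ and the rotation $\Omega z=Dz[ix]-iz$. Both are skew-adjoint.

**Lemma 4.1 (Kelvin transform).** *The map $(\mathcal Kz)(x)=|x|^{2\nu}z(x/|x|^2)$ is unitary on $H$, with $\mathcal KA=-A\mathcal K$ and $\mathcal K\Omega=\Omega\mathcal K$.*

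*Proof.* Away from $0$, the Fourier transform of $|x|^{2\nu}$ is a non-zero multiple of $|\xi|^{-2s}$. Hence the space of all odd fields of the form (3) has a reproducing kernel proportional to
$$|x-y|^{2\nu}-|x+y|^{2\nu}+4\nu\,(x\cdot y)\big(|x|^{2\nu-2}+|y|^{2\nu-2}\big).$$
Inverting $x$ and $y$ divides this expression by $|x|^{2\nu}|y|^{2\nu}$, so $\mathcal K$ is unitary on that space. It commutes with rotations, and so preserves $H$. Finally $W_\sigma\mathcal K=\mathcal KW_{-\sigma}$ for real $\sigma$. □

### 4.2 The limit model

The orthogonal complement of $\{v:Dv(0)=0\}$ in $V_\sharp$ is the complex line spanned by $\nabla K$. Let $\chi$ be its element with $D\chi(0)=1$. Since $K$ is a mixture of centered Gaussians,
$$\chi(x)=g(|x|)\,x,\qquad g\text{ positive and strictly decreasing}.$$
For $v\in X_\sharp$ and $z\in L^2([0,1],H)$, set
$$\theta_t=\int_0^tDv_{t'}(0)\,dt',\qquad B_\theta z=\int_0^1U_{\theta_t}z_t\,dt .$$
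Then $B_\theta B_\theta^*=a\,\mathrm{Id}$, where $a=\int_0^1e^{2\gamma\operatorname{Re}\theta_t}dt$.

**Definition 4.1 (Limit model).** The data are a number $\beta>0$, fields $f_1,\dots,f_n\in H$, and finite ordered lists $Y_1,\dots,Y_n$, each consisting of non-zero points in distinct orbits. The parameter is
$$u=(v,z_1,\dots,z_n)\in\mathcal X=X_\sharp\times L^2([0,1],H)^n .$$
We call the $z_j$ *channels*. The constraints are, in order,
$$\begin{aligned}G_{\rm first}&=e^{\theta_1}-e^\beta,\\ G_{j,y}&=e^{\theta_1}(B_\theta z_j)(y)-e^\beta f_j(y)\qquad(j=1,\dots,n,\ y\in Y_j),\\ G_{\rm last}&=\Phi_1^v(\tfrac12)-\Phi_1^{\beta\chi}(\tfrac12).\end{aligned}$$

All constraints vanish at $u^*=(\beta\chi,(U_{-\beta t}f_j)_j)$, and
$$\|u^*\|^2\le\beta^2\|\chi\|_V^2+\sum_j\|f_j\|^2.\tag{4}$$

The map $G$ is regular. Its differential is Lipschitz on bounded sets because the fields are $C^2$, and it is block triangular. The constraints $G_{j,\cdot}$ are uniformly onto in $z_j$, because $B_\theta B_\theta^*=a$ and evaluations on distinct orbits are independent. The pair $(G_{\rm first},G_{\rm last})$ is uniformly onto in $v$. Indeed $\Phi_t^v(\frac12)$ stays away from $0$, so $Dv_t(0)$ and the value of $v_t$ at that point can be perturbed independently.

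**Property 4.1 (Realization).** *Assume that sequential training of the limit model is bounded and ends at $(v,z)$. For every $\eta>0$ there are a sample in the unit disk containing $\pm\frac12$, with repetitions, and a teacher with $\|v^*\|\le\|u^*\|$, such that the gradient flow converges to a zero $v^\infty$ of $L$. Moreover $v^\infty-v$ and $v^*-\beta\chi$ have norm at most $\eta$ in $L^2([0,1],C_b^1)$.*

*Proof.* Let $r$ be small. Put $r_j=r^{2j}$ for $1\le j\le n$, and $r_0=r_n^2$. Cut frequency space at the radii $r^{-1},r^{-3},\dots,r^{1-2n}$ into regions $I_0,\dots,I_n$. Define $\iota:\mathcal X\to X_\sharp$, layer by layer, by
$$\widehat{\iota u}(\xi)=\mathbf 1_{I_0}\hat v(\xi)+\sum_{j=1}^n\mathbf 1_{I_j}\frac{|\xi|^s}{(1+|\xi|^2)^{s/2}}\,r_j^{\nu+2}\hat z_j(r_j\xi).$$
Then $\iota\iota^*=\mathrm{Id}$. Hence $\iota$ maps the gradient flow of $L\circ\iota$ to that of $L$ on $X_\sharp$. We take $v^*=\iota u^*$.

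Write $\tilde v=\iota u$, let $\tilde\theta$ be the path associated with $\tilde v$, and set
$$\tilde z_j(y)=r_j^{-\nu}\big(\tilde v(r_jy)-D\tilde v(0)\,r_jy\big).$$
As $r\to0$, the linear map $u\mapsto\tilde v-v$ tends to zero in operator norm into $L^2(C_b^2)$, because its values have frequencies above $1/r$. Similarly $u\mapsto\tilde z_j-z_j$ tends to zero into $L^2(C^2_{\rm loc})$. Indeed $\tilde z_j$ is bounded in $L^2(H)$, its transform equals $(1+o(1))\hat z_j$ on $r\le|\xi|<1/r$, and the other frequencies contribute $o(1)$ to (3) by Cauchy-Schwarz.

Writing $\Phi_t^{\tilde v}(r_jy)=r_je^{\tilde\theta_t}y_t$ gives $\dot y_t=r_j^{\nu-1}(U_{\tilde\theta_t}\tilde z_{j,t})(y_t)$. Thus $y_t-y$ and its differential in $u$ are $O(r_j^{\nu-1})$. Consequently
$$\Phi_1^{\tilde v}(r_jy)=r_je^{\tilde\theta_1}y+r_j^\nu\big(e^{\theta_1}(B_\theta z_j)(y)+o(1)\big),\qquad\Phi_1^{\tilde v}(r_0)=r_0e^{\tilde\theta_1}+O(r_0^\nu),$$
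with errors measured in $C^1$ on bounded subsets of $\mathcal X$.

Let $\mathcal R=\Phi_1^{\tilde v}-\Phi_1^{v^*}$ and define
$$\tilde G_{\rm first}=\frac{\mathcal R(r_0)}{r_0},\qquad\tilde G_{j,y}=\frac{\mathcal R(r_jy)-r_jy\,\tilde G_{\rm first}}{r_j^\nu},\qquad\tilde G_{\rm last}=\mathcal R(\tfrac12).$$
Since $r_0/r_j\to0$, we have $\tilde G\to G$ in $C^1$ on bounded sets. Fix $r$ small enough for Lemma 3.1.

The sample consists of the orbits of $r_0$, of the points $r_jy$ and of $\frac12$, with multiplicities constant on each orbit. By symmetry the flow stays in $X_\sharp$. There the risk has the form
$$\tfrac12w_1|\tilde G_1|^2+\tfrac12\sum_{k\ge2}w_k|\tilde G_k+b_k\tilde G_1|^2,$$
where the $b_k$ are constants and each $w_k$ is a fixed multiple of the corresponding multiplicity. Choose the multiplicities from last to first, so that all ratios $w_{k+1}/w_k$ are small. As $w_1\to\infty$ with the other weights fixed, completing the square in $\tilde G_1$ rewrites the risk as $\frac12\sum w_k|(T\tilde G)_k|^2$, with a matrix $T\to\mathrm{Id}$. Lemma 3.1 applied to $T\tilde G$ concludes the proof. □

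## 5 The area swept by successive interpolants

Let $k_y\in H$ represent evaluation at $y$. It lies in the domains of $A$ and $\Omega$, and depends continuously on $y$ in their graph norms. For a list $Y=(y_1,\dots,y_m)$, let $P_i$ be the orthogonal projection onto the complex span of $k_{y_1},\dots,k_{y_i}$. Set $P_0=0$ and $P=P_m$. For $J\in\{A,\Omega\}$ define
$$\mathcal A_J(f,Y)=\sum_{i=1}^m\langle JP_{i-1}f,P_if\rangle .$$
Since $J$ is skew-adjoint, this equals $\int\langle J\pi,d\pi\rangle$ along the polygon $\pi$ with vertices $P_0f,\dots,P_mf$.

We use the same notation on $H\oplus H$. There, operators act diagonally, and a list consists of evaluations of the first component followed by evaluations of the second.

**Property 5.1 (Building block).** *For every $\Lambda\ge1$ there are a unit vector $f\in H\oplus H$, fixed by all rotations $W_{i\phi}$, and a constant $C_f$ with the following property. For every large multiple $M$ of $4$, there is a list $Y$ such that*
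$$\mathcal A_A(f,Y)=0,\qquad\mathcal A_\Omega(f,Y)\ge\Lambda.\tag{5}$$
*Moreover $P$ commutes with the orthogonal projection $Q$ onto the vectors fixed by $W_{2\pi i/M}$, and*
$$\|APQ\|\le C_f,\qquad\|\Omega PQ\|\le C_f/M.\tag{6}$$

We obtain a large area by comparing two orders of the same points.

**Lemma 5.1.** *For every $\Lambda$ there are a unit vector $f_0\in H$, equal to $x$ times a real function of $|x|$, and two orderings $Y',Y''$ of one finite set of points with distinct moduli, such that*
$$|\mathcal A_\Omega(f_0,Y')-\mathcal A_\Omega(f_0,Y'')|>2\Lambda .$$

*Proof.* **Part 1: one cell.** Let $\mathcal E$ be the space of compactly supported real distributions of order at most one that annihilate polynomials of degree at most two. We give it the norm $\big(\int|\hat p|^2|\xi|^{-2s}\big)^{1/2}$, which is finite.

Fix a set $Z$ of six points that is unisolvent for quadratic polynomials. For $y\notin Z$, let $p_y\in\mathcal E$ be the error at $y$ of quadratic interpolation on $Z$, normalized to have norm one. A function annihilated by all the $p_y$ is a quadratic polynomial, so their span is dense in the completion of $\mathcal E$. Since $\partial_2p_y\ne0$, there are $y,y'$ such that $p=p_y$ and $p'=p_{y'}$ satisfy
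$$\sigma:=\langle\partial_2p,p'\rangle\ne0 .$$
After a small perturbation, $\operatorname{Re}y$ and $\operatorname{Re}y'$ differ from each other and from the real parts of the points of $Z$. Put $c=\langle p,p'\rangle\in(-1,1)$. Choose a real $\varphi\in C_c^\infty(\mathbb R)$ such that $p$ and $p'$ both take the value $1/2$ on $\varphi\circ\operatorname{Re}$.

**Part 2: many cells on a thin ring.** Set
$$f_h(x)=h^{\nu+1/2}\varphi\big((|x|-1)/h\big)\,x .$$
We have $\|D^jf_h\|_{L^2}\le Ch^{s-j}$ for $j=3,4$, so $\|f_h\|\le C$ by interpolation.

Fix distinct points $x_1,\dots,x_\ell$ of the unit circle in the open first quadrant. Cell $l$ is the set $x_l\big(1+h(Z\cup\{y,y'\})\big)$. Both orderings begin with the $6\ell$ points coming from $Z$. They then visit the cells in turn, taking the two remaining points in the order $(y,y')$ for $Y'$ and $(y',y)$ for $Y''$.

For $e\in\mathcal E$, let $e_l\in H$ represent the functional
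$$z\longmapsto2h^{-\nu}\,e\big(x_l^{-1}z(x_l(1+h\,\cdot))\big).$$
As $h\to0$, the Hermitian product of $e_l$ and $e'_{l'}$ tends to $\langle e,e'\rangle$ if $l=l'$, and to $0$ otherwise. To see this, write it in Fourier variables as a sum over the four rotations. Each term with distinct centers tends to zero by the Riemann-Lebesgue lemma. Also $e_l\rightharpoonup0$, since the functional is $O(h^{3-\nu})$ on each smooth field. In the cell coordinates $h\Omega=\partial_2+O(h)$, which gives $h\Omega p_l=(\partial_2p)_l+O(h)$ in $H$, and likewise for $p'$.

A basis of the span of all the evaluations is formed by the $p_l$, the $p_l'$ and, for each cell, the six coefficients at $x_l$ of the quadratic interpolant on the points coming from $Z$. Since $\nu>2$, these last functionals converge in norm to Taylor coefficients at the $x_l$, which are linearly independent. The Gram matrix of the basis therefore has an invertible limit, in which each pair $(p_l,p'_l)$ is orthogonal to all the other elements. Every basis element $b$ satisfies $\|h\Omega b\|=O(1)$ and takes a value $O(h^{1/2})$ on $f_h$. The values of $p_l$ and $p_l'$ on $f_h$ are $h^{1/2}(1+o(1))$.

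The two polygons differ only during the two steps taken in each cell. In cell $l$, let $\zeta',\zeta''$ be their first increments, and let $\zeta$ be their common total increment. By skew-adjointness, the cell contributes $\langle\Omega(\zeta'-\zeta''),\zeta\rangle$ to the difference of areas. Up to combinations of basis elements with coefficients $o(h^{1/2})$,
$$\zeta'=h^{1/2}p_l,\qquad\zeta''=h^{1/2}p_l',\qquad\zeta=h^{1/2}\,\frac{p_l+p'_l}{1+c}.$$
The difference of areas thus tends to $2\ell\sigma/(1+c)$.

Choose $\ell$ large, then $h$ small, and normalize $f_h$. A final small perturbation of the points makes their moduli distinct. □

*Proof of Property 5.1.* Let $Y_0$ be the set given by Lemma 5.1. Append to both orderings, in the same order, the points $e^{2\pi ij/M}y$ with $y\in Y_0$ and $1\le j<M/4$. The difference of areas is unchanged, so one of the two lists has $|\mathcal A_\Omega|\ge\Lambda$. The isometry $z\mapsto\overline{z(\bar x)}$ fixes $f_0$ and reverses $\Omega$. After conjugating the points if necessary, we have $\mathcal A_\Omega\ge\Lambda$.

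The range of $P$ is invariant under $W_{2\pi i/M}$. Hence $P$ commutes with $Q$, and the range of $PQ$ is spanned by the $Qk_y$, $y\in Y_0$. The vector $Qk_y$ represents the $M$-point Riemann sum for the mean of the periodic $C^2$ function $\phi\mapsto(W_{i\phi}z)(y)$. These vectors converge in norm to circle averages, which are independent because the radii are distinct. Their Gram matrix is therefore uniformly invertible for large $M$.

The vectors $AQk_y$ are bounded uniformly in $M$. The vector $\Omega Qk_y$ represents, up to sign, the Riemann sum of the derivative of the same periodic function, so its norm is $O(1/M)$. This proves (6) on $H$.

Finally take $f=(f_0,\mathcal Kf_0)/\sqrt2$. Use the list just constructed in the first component and its image under $y\mapsto y/|y|^2$ in the second. The projections in the second component are $\mathcal KP_i\mathcal K$. By Lemma 4.1 the two dilation areas cancel, while the rotation area and (6) are preserved. □

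## 6 Drift along the set of minimizers

We group the channels of the limit model into $n$ pairs, called *blocks*, and now write $z_j\in L^2([0,1],H\oplus H)$. Every block uses the list of Property 5.1 and the target $\delta f$.

Before the last step, the constraints depend on $v$ only through $\theta$. Hence $v_t=(\partial_t\theta_t)\chi$ along the training. The first step is a real scalar flow and ends at $\theta_t=\beta t$, with all $z_j=0$. From then on, $\theta$ moves in $\beta t+\mathcal T$, where
$$\mathcal T=H_0^1([0,1],\mathbb C),\qquad\|b\|^2=\|\chi\|_V^2\int_0^1|\partial_tb_t|^2dt .$$
Define $\psi(\theta)\in\mathcal T$ by
$$\langle\psi(\theta),b\rangle=a^{-2}\int_0^1e^{2\gamma\operatorname{Re}\theta_t}\operatorname{Re}b_t\,dt .$$
The function $\psi(\theta)$ is real and strictly concave in $t$, hence positive on $(0,1)$. The map $\psi$ is Lipschitz on bounded sets and depends only on $\operatorname{Re}\theta$. Write $\bar\psi=\psi(\beta t)$.

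**Property 6.1 (Drift).** *Let $\beta,\Theta,\eta>0$. One can choose the block, $n$ and $\delta$, with $n\delta^2\le\eta$, so that sequential training of all the constraints before $G_{\rm last}$ is bounded and ends with*
$$\|\theta-\beta t-i\Theta\bar\psi\|\le\eta .$$

*Proof.* Write $\mathcal A=\mathcal A_\Omega(f,Y)\ge\Lambda$ and set $\delta^2=\Theta/(n\mathcal A)$. We will choose $\Lambda$, then $M$, then $n$. We work until $\|\theta-\beta t\|$ reaches $\Theta\|\bar\psi\|+1$, and the final estimate will show that this never happens.

Constants $C$ depend only on $\nu,\beta,\Theta$. Constants $C_f$ may also depend on $\Lambda$ and $f$. Constants in $O(\cdot)$ may depend on the whole block, including $M$, but not on $n$.

**Part 1: equations of motion.** Write $B=B_\theta$. Its derivative in a direction $b\in\mathcal T$ is
$$B'[b]z=\int_0^1\big((\gamma+A)\operatorname{Re}b_t+\Omega\operatorname{Im}b_t\big)U_{\theta_t}z_t\,dt .$$
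We only use $PB'[b]$, which is a bounded operator and is Lipschitz in $\theta$.

During step $i$ of block $j$, the velocity is a combination of the gradients of the constraints reached so far. Thus $z_l=0$ for $l>j$, and
$$\dot z_l=B^*p_l\quad(l\le j),\qquad\langle\dot\theta,b\rangle=\sum_{l\le j}\langle p_l,PB'[b]z_l\rangle,$$
with $p_l\in\operatorname{ran}P$ and $p_j\in\operatorname{ran}P_i$. Dots denote derivatives in training time. For $l<j$, differentiating $PBz_l=\delta Pf$ gives $ap_l=-PB'[\dot\theta]z_l$. Therefore
$$\dot z_l=-a^{-1}B^*PB'[\dot\theta]z_l\qquad(l<j),\tag{7}$$
$$\langle(\mathrm{Id}+F)\dot\theta,b\rangle=\langle p_j,PB'[b]z_j\rangle,\tag{8}$$
where $F$ is the non-negative symmetric operator defined by
$$\langle Fb,b\rangle=a^{-1}\sum_{l<j}\|PB'[b]z_l\|^2 .$$
The current block pushes $\theta$, and the completed blocks resist through $F$.

**Part 2: the effect of one block.** Let $\Delta_i=P_i-P_{i-1}$ and $\zeta=\Delta_i(Bz_j-\delta f)$. As long as $z_j=O(\delta)$, equation (8) gives $\|\dot\theta\|=O(\delta\|p_j\|)$, so
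$$\tfrac d{d\tau}PBz_j=ap_j+O(\delta^2\|p_j\|).\tag{9}$$
During step $i$ we have $P_{i-1}(Bz_j-\delta f)=0$. Hence $P_{i-1}p_j=O(\delta^2\|p_j\|)$.

Let $E_i$ be the $i$-th evaluation. By the definition of the step,
$$p_j+e^{2\beta}E_i^*E_i(Bz_j-\delta f)\in\operatorname{ran}P_{i-1}.$$
The range of $\Delta_i$ is a complex line and $E_i$ is complex linear. Thus $\Delta_ip_j=-c_i\zeta$ for a constant $c_i>0$, and (9) gives
$$\dot\zeta=-ac_i\zeta+O(\delta^2\|\zeta\|).$$
For small $\delta$, $\zeta$ decays exponentially, and $\int\|p_j\|$ over the step is at most a constant times the initial value of $\|\zeta\|$. Induction over the finitely many steps, with a continuity argument, justifies $z_j=O(\delta)$. It also shows that $\theta$ travels a length $O(\delta^2)$ during the block.

Now freeze $a$ and $B$ at their values at the start of the block. Before step $i$ we have $\Delta_ip_j=0$, so by (9) the step starts with $\zeta=-\delta\Delta_if+O(\delta^3)$. Consequently, during that step,
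$$ap_j=\delta\,ac_ie^{-ac_i\tau}\Delta_if+O(\delta^3e^{-c\tau})$$
for some $c>0$. The curve $\pi=a\int p_j$ therefore follows the polygon with vertices $\delta P_if$, up to $O(\delta^3)$ in total variation. Moreover $z_j=a^{-1}B^*\pi+O(\delta^3)$.

Using $U_\theta U_\theta^*=e^{2\gamma\operatorname{Re}\theta}$ and (5), the right side of (8) integrates over the block to
$$\frac{\delta^2}{a^2}\int_0^1e^{2\gamma\operatorname{Re}\theta_t}\Big(\frac\gamma2\|Pf\|^2\operatorname{Re}b_t+\mathcal A\operatorname{Im}b_t\Big)dt+O(\delta^4\|b\|).$$

Over all blocks, $\theta$ travels a length $O(n\delta^2)=O(1)$. By (7), every $z_l$ remains $O(\delta)$ and changes by $O(\delta^3)$ during each later block. Hence $F$ changes by $O(\delta^2)$ during a block. Let $\theta^j$ be the value of $\theta$ after block $j$. We obtain
$$\theta^j-\theta^{j-1}=\frac\Theta n(\mathrm{Id}+F)^{-1}\Big(i+\frac{\gamma\|Pf\|^2}{2\mathcal A}\Big)\psi(\theta^{j-1})+O(n^{-2}).\tag{10}$$
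In particular $\|\theta^j-\theta^{j-1}\|\le C/n$ for large $n$.

**Part 3: completed blocks barely resist rotation.** At the end of block $l$ we have $z_l=\delta a^{-1}B^*Pf+O(\delta^3)$. Since $Qf=f$, this gives $(\mathrm{Id}-Q)z_l=O(\delta^3)$. Equation (7) is linear in $z_l$ and commutes with $Q$, so this bound persists.

By (7), the increment of $z_l$ over a later block $j$ is
$$-a^{-1}B^*PB'[\theta^j-\theta^{j-1}]z_l+O(\delta^5).$$
By (6), its norm is at most $C_f\|z_l\|/n+O(\delta^5)$. The discrete Grönwall lemma then gives $\|z_l\|\le C_f\delta$ for large $n$, with a constant independent of $M$.

If $b$ is purely imaginary, $B'[b]$ involves only $\Omega$. The second bound in (6) gives
$$\|PB'[b]z_l\|\le\big(C_f\delta/M+O(\delta^3)\big)\|b\|.$$
Since $n\delta^2\le\Theta$, it follows for large $n$ that
$$\|(\mathrm{Id}+F)^{-1}b-b\|\le\langle Fb,b\rangle^{1/2}\le C_f\|b\|/M .$$

**Part 4: conclusion.** Applying this to $b=i\psi(\theta^{j-1})$ in (10) yields
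$$\Big\|\theta^j-\theta^{j-1}-\frac\Theta n\,i\psi(\theta^{j-1})\Big\|\le\frac1n\Big(\frac C\Lambda+\frac{C_f}M+O(1/n)\Big).$$
The sequence $\beta t+i(j\Theta/n)\bar\psi$ satisfies this recursion with no error, because $\psi$ depends only on the real part of its argument. By the discrete Grönwall lemma, $\theta^j$ stays within $C/\Lambda+C_f/M+O(1/n)$ of that sequence.

Choose $\Lambda$, then $M$, then $n$ so that this error is less than $\min(\eta,\frac12)$ and $\Theta/\Lambda\le\eta$. The stopping condition is then never met, and $n\delta^2=\Theta/\mathcal A\le\eta$. □

## 7 Proofs of the theorems

For a planar parameter $v$, let $\omega(v)$ be the net change of a continuous argument of $\Phi_t^v(\frac12)-\Phi_t^v(-\frac12)$ over $t\in[0,1]$. It is continuous for the norm of $L^2([0,1],C_b^1)$, and $|\omega(v)|\le\kappa\|v\|$.

### 7.1 Proof of Theorem 2.2

Take $\beta=\varepsilon/(2\|\chi\|_V)$ and consider
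$$\bar v_t=(\beta+i\Theta\,\partial_t\bar\psi_t)\chi .$$
Along its flow, the modulus $\varrho_t$ of the point issued from $\frac12$ solves $\partial_t\varrho=\beta g(\varrho)\varrho$. This is the same equation as for $\beta\chi$, and $\varrho$ is strictly increasing. The argument of the point changes by
$$\omega(\bar v)=\Theta\int_0^1\partial_t\bar\psi_t\,g(\varrho_t)\,dt=-\Theta\int_0^1\bar\psi_t\,\partial_t\big[g(\varrho_t)\big]dt .$$
This is a positive multiple of $\Theta$. Choose $\Theta$ so that it equals $2\pi q$. Then $G_{\rm last}(\bar v)=0$.

Apply Property 6.1 with a small $\eta$. By (4), $\|u^*\|\le\varepsilon$. The last step starts with $\|v-\bar v\|\le\eta$, so $|G_{\rm last}|\le C\eta$.

Perturbations of $v$ that vanish near the origin leave all earlier constraints unchanged. Restricted to these perturbations, $DG_{\rm last}$ is uniformly onto near $\bar v$. The speed in the last step is therefore at least $c|G_{\rm last}|$, with $c$ independent of the blocks. That step has length at most $C\eta$.

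Sequential training is thus bounded and ends with $v$ as close to $\bar v$ as we wish. Property 4.1 gives a sample and a teacher for which $\omega(v^\infty)$ is close to $2\pi q$ and $\omega(v^*)$ is close to $0$. Both parameters send $\pm\frac12$ to the same labels, so the difference of these angles lies in $2\pi\mathbb Z$. It equals $2\pi q$, and the bound on $\|v^\infty\|$ follows. □

### 7.2 Proof of Theorem 2.1

We may assume $\kappa\varepsilon\le\frac12$. Take the example of Theorem 2.2 with $q=1$. At some finite time its flow satisfies
$$L(v^\tau)<\tfrac1{200},\qquad|\omega(v^\tau)-\omega(v^*)-2\pi|<1 .$$
Replace repeated inputs by distinct nearby points, keeping $\pm\frac12$ in the sample. By continuous dependence, both inequalities persist. Fix this sample, and let $L_\lambda$ be the risk for the teacher $\lambda v^*$, with $\lambda\in[0,1]$.

The labels of $\pm\frac12$ are at distance at least $e^{-1/2}$ from each other. If $L_\lambda(v)<1/200$, each of the two outputs is within $1/10$ of its label. Then $\omega(v)-\omega(\lambda v^*)$ is within $\pi/2$ of $2\pi k$ for a unique integer $k$. This *index* is locally constant on the open set $\{(\lambda,v):L_\lambda(v)<1/200\}$.

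Let $S_k$ be the set of $\lambda$ for which the flow enters this set with index $k$. Each $S_k$ is open in $[0,1]$. The sets $S_k$ are disjoint, because the risk decreases along the flow. We have $0\in S_0$ and $1\in S_1$. Since $[0,1]$ is connected, some $\lambda$ belongs to no $S_k$. For the teacher $\lambda v^*$, the risk stays at least $1/200$.

By (1), this flow spends a finite total time in each ball. Its speed is bounded on each ball, so it eventually leaves every ball for good. Hence $\|v^\tau\|\to\infty$. □

### 7.3 Proof of Theorem 2.3

Let $O_R$ be the set of pairs $(\rho,v^*)$ whose flow has norm greater than $R$ at some time. It is open by continuous dependence. We show that it is dense.

Pairs $(\rho_0,v_0^*)$ with compact support in space are dense, so fix one, together with $\varepsilon>0$ and $m\in(0,1)$. Take an example from Theorem 2.2 with $q$ large and a teacher of norm less than $\varepsilon$. Normalize and mollify its sample, and approximate its teacher. This gives a compactly supported pair $(\rho_1,v_1^*)\in O_R$ with $\|v_1^*\|\le\varepsilon$.

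Let $v_0^\tau$ and $v_1^\tau$ be the flows of the risks $L_0$ and $L_1$ associated with $((1-m)\rho_0,v_0^*)$ and $(m\rho_1,v_1^*)$. Multiplying a measure by a constant only rescales time, so $\|v_1^T\|>R$ for some $T$. Write $\mathsf T_x$ for translation by $x$ and consider
$$\rho=(1-m)\rho_0+m\mathsf T_x\rho_1,\qquad v^*=v_0^*+\mathsf T_xv_1^* .$$

As $|x|\to\infty$, the translates of a compact subset of $X$ tend uniformly to zero in $L^2([0,1],C^2_{\rm loc})$. Also, bounded parameters move points by a bounded distance. Hence, uniformly for $\tau\le T$,
$$\nabla L(v_0^\tau+\mathsf T_xv_1^\tau)=\nabla L_0(v_0^\tau)+\mathsf T_x\nabla L_1(v_1^\tau)+o(1).$$
The local Lipschitz constants of $\nabla L$ do not depend on $x$. Grönwall's lemma gives $v^T=v_0^T+\mathsf T_xv_1^T+o(1)$, and therefore
$$\|v^T\|^2\longrightarrow\|v_0^T\|^2+\|v_1^T\|^2>R^2 .$$
Thus $(\rho,v^*)\in O_R$ for large $|x|$. The seminorms of $\mathcal P$ are invariant under translation, so this pair tends to $(\rho_0,v_0^*)$ as $m,\varepsilon\to0$, uniformly in $x$.

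By Baire's theorem, $\bigcap_{R\in\mathbb N}O_R$ is a dense $G_\delta$. The last assertion follows from the Kuratowski-Ulam theorem. □

## 8 Conclusion

For Matérn kernels of order $2<\nu<3$ and $d\ge2$, the dependence on the sample in the local convergence theorems of [1, 2] cannot be replaced by a bound on the distance from the initialization to the set of global minimizers. A minimizer can be arbitrarily close to the initialization while gradient flow selects a distant one, or reaches none. The example also shows that the implicit bias of the flow does not approximate the minimal norm within any constant factor.

**Open questions and further work.**

◇ **Other kernels.** We used $\nu>2$ to have a Lipschitz gradient, and $\nu<3$ so that linear fields are the only equivariant polynomials dominating at small scales. Smoother kernels, including the Gaussian kernel, are not covered.

◇ **Regular samples.** Our samples are clustered at many scales, and Theorem 2.3 uses the non-compactness of $\mathbb R^d$. We do not know whether similar examples exist for quasi-uniform inputs in a fixed bounded domain.
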